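\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Acode}{\cA^{\mathrm{code}}}
\newcommand{\Rcode}{\cR^{\mathrm{code}}}
\newcommand{\Sample}{\mathtt{Sample}}
\newcommand{\Update}{\mathtt{Update}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\sol}{sol}

\title{Adaptive Machine Unlearning Can Be as Hard as Retraining}
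\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unlearning algorithm should produce the model that retraining would have produced, in less time. Gupta et al.\ showed that guarantees proved for a fixed sequence of requests can fail when the requests depend on what the model has revealed. They restored the guarantees by charging predictions to a privacy budget and retraining whenever it runs out. We prove that, in general, this retraining cannot be avoided. We give an explicit non-convex learning problem with $m$ parameters for which training takes time $m^{1+o(1)}$ and exact nonadaptive unlearning takes expected time $m^{o(1)}$ per request. Yet every accurate algorithm with an adaptive guarantee must rewrite $m^{1-o(1)}$ parameters per request. The lower bound is unconditional. It allows any learner, unlimited computation, a secret state, and a random seed that is exempt from the guarantee, and the cost is incurred on requests that are not themselves adaptive. More precisely, if the requester sees one $\epsilon$-randomized-response prediction per round and the guarantee has multiplicative slack $e^\alpha$, the optimal amortized cost is $\epsilon^2m^{1\pm o(1)}/\alpha$ over a wide range of $\epsilon$ and $\alpha$. Periodic retraining attains it. The construction uses locally testable codes.
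\end{abstract}

\section{Introduction}
Data protection laws let people withdraw their records from the organizations that hold them. When those records have been used to train a model, the safe response is to train the model again without them. \emph{Machine unlearning} tries to reach the same outcome more cheaply: it edits the current model so that the result is distributed as a retrained model would be.

Many such methods are randomized, and their analyses fix the sequence of requests before the coins are tossed. Real requests come from people who have used the model. Gupta et al.~\cite{GJNRSW21} observed that this makes the requests depend on the coins, and showed that the resulting \emph{adaptivity} breaks the SISA framework of \cite{SISA}. They also gave a repair, in which predictions are released with differential privacy for the coins. The repair has a conspicuous cost. Every prediction spends part of a privacy budget, and when the budget is gone the model is retrained from scratch.

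This leaves a basic question open. Is that cost a defect of one technique, or is adaptive unlearning a harder problem than nonadaptive unlearning? An attack on a particular algorithm does not answer it, and neither would a lower bound for black-box reductions. A provider is free to switch to a different learner, and a deterministic learner with exact updates has an adaptive guarantee automatically. For strongly convex losses, methods that are robust to adaptivity were already available \cite{NRS21}. One might hope that every problem with fast nonadaptive unlearning has \emph{some} fast algorithm with an adaptive guarantee.

In this paper we show that this is false, by nearly the largest possible margin. There is a learning problem for which nonadaptive unlearning is almost free, and for which no adaptive unlearning algorithm does substantially better than retraining on a schedule.

\subsection{Main Results}
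The problem is to fit a vector of $m$ bits to examples, each of which reports the parity of a constant number of those bits. Written with $\pm1$ weights, this is the non-convex problem of fitting a rank-one tensor to observed entries. Suppose that in each round the requester may see one prediction, passed through randomized response with correlation $\rho\in(0,1]$. We show the following.
\begin{enumerate}
\item \emph{Nonadaptive unlearning is fast} (Section~\ref{sec:fast}). There is a learner with training time $m^{1+o(1)}$ whose expected error is within a factor $m^{o(1)}$ of optimal. It has an exact nonadaptive unlearning algorithm that takes expected time $m^{o(1)}$ per request, on every dataset and every request sequence.
\item \emph{Adaptive unlearning is slow} (Section~\ref{sec:lower}). Every accurate algorithm with an adaptive $(\alpha,\beta,\gamma)$-guarantee, where $\beta+\gamma\le1/2$, changes $\rho^2m^{1-o(1)}/(1+\alpha)$ parameters per request on average. This holds on one fixed distribution of nonadaptive requests. It also holds if all requests are deletions.
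\item \emph{Periodic retraining is optimal} (Section~\ref{sec:retrain}). For $\alpha\ge7$, retraining every $\Theta(\alpha/\rho^2)$ rounds matches the lower bound up to a factor $m^{o(1)}$.
\end{enumerate}

It is easy to produce separations that exploit the wording of the definition. A learner whose output contains $m$ irrelevant random bits must redraw them once they have been seen. Such examples disappear if the provider may draw a \emph{public seed} once and count it as part of the algorithm. The same concession handles the standard randomized methods. SISA becomes deterministic when its shard assignments and training coins are derived from the seed. Methods that either keep the model or retrain it \cite{UMRRA21} become deterministic through correlated sampling \cite{KT02}, which at most doubles the probability that the model changes. In both cases the adaptive guarantee then holds, and on nonadaptive requests the model changes about as rarely as before.

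Our lower bound grants the provider a public seed. Since it is also proved on nonadaptive requests, it measures the price of \emph{having} the guarantee, which is paid even if nobody attacks.

\subsection{Related Work}
Unlearning was proposed in \cite{CY15}, and its distributional formulation is due to \cite{GGVZ19}. We use the adaptive definition of \cite{GJNRSW21}. Later work refined that definition \cite{CS23,CSSV23}; in particular, \cite{CS23} used requests to carry information about earlier models, as our attack does. Cianfarani and Cohen \cite{CC26} compare the damage to accuracy that adaptive and nonadaptive requesters can cause. There are lower bounds for the statistical error of unlearning \cite{RKL26} and for its memory \cite{CGRSS25}. None of these works separates the running times of adaptive and nonadaptive unlearning.

Adaptive and oblivious adversaries have been separated for the space of streaming algorithms \cite{KMNS21} and, under cryptographic assumptions, for the time of dynamic algorithms \cite{BKMNSS22}. In those results the difficulty is to remain correct under attack. In ours it is to maintain the deletion guarantee.

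The closest earlier result concerns history independence \cite{NT01}. Its weak form resembles exact nonadaptive unlearning. Its strong form essentially forces a canonical representation once a seed is fixed \cite{HHMPR05}. Buchbinder and Petrank \cite{BP03} separated the two forms for comparison-based heaps and queues. Adaptive unlearning asks for much less than a canonical representation, because it is approximate, permits fresh randomness, and leaves the internal state unconstrained. We also place no restriction on how the algorithm computes.

Our geometric starting point is due to Khot and Naor \cite{KN06}. They showed that the uniform distributions on the cosets of a good code, under transportation distance, embed poorly in $L_1$. Such results obstruct the simultaneous coupling of many distributions \cite{LA19}. To obtain a statement about unlearning, we must present the cosets as datasets and extend the family of distributions, efficiently and with small sensitivity, to \emph{all} datasets. For this we use the locally testable codes of \cite{DELLM22,PK22} and tensor products, whose role in testing goes back to \cite{BS06}. We also use random thresholds, a familiar source of stability \cite{GGVZ19,ILPS22}.

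\section{Preliminaries}
A dataset is a finite multiset of elements of a finite domain $\cZ$. An update adds or deletes one element. A model is a vector $\theta\in\F^m$, and its prediction on an input $w\subseteq[m]$ is $\sum_{i\in w}\theta_i\in\F$. We write $|v|$ for the number of nonzero entries of a vector, and $\dist$ for Hamming distance.

A learner $\cA$ maps the initial dataset $D^0$ to a model $\theta^0$ and saves a state. In round $t\ge1$ the requester may name one input. She receives the prediction of $\theta^{t-1}$ on it, flipped independently with probability $(1-\rho)/2$. For $\rho=\tanh(\epsilon/2)$ this answer is $\epsilon$-differentially private in the entire model, and $\rho=1$ means no noise. She then chooses an update $u^t$, which turns $D^{t-1}$ into $D^t$. The unlearning algorithm $\cR$ produces $\theta^t$ and a new state. The state is secret and arbitrary, and may include the whole interaction so far. A requester is \emph{nonadaptive} if she ignores the answers.

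\begin{definition}[$(\alpha,\beta,\gamma)$-unlearning \cite{GJNRSW21}]\label{def:unlearning}
$\cR$ is an $(\alpha,\beta,\gamma)$-unlearning algorithm for $\cA$ if the following holds for every $D^0$, every requester and every $t$. Except with probability $\gamma$ over $u^{\le t}=(u^1,\dots,u^t)$, every set $E$ of models satisfies
\[
\Pr[\theta^t\in E\mid u^{\le t}]\le e^\alpha\Pr[\cA(D^t)\in E]+\beta,
\]
where $\cA(D^t)$ uses fresh coins. The guarantee is \emph{nonadaptive} if it is required only for nonadaptive requesters.
\end{definition}

Our lower bound needs only a weaker property, in which the observer sees the final dataset and the final model but none of the requests.

\begin{definition}[Endpoint Guarantee]\label{def:endpoint}
$(\cA,\cR)$ has an $(\alpha,\beta)$-endpoint guarantee if for every $D^0$, every deterministic requester, every $t$ and every set $F$ of dataset--model pairs,
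\[
\Pr[(D^t,\theta^t)\in F]\le e^\alpha\Pr[(D^t,\cA(D^t))\in F]+\beta.
\]
\end{definition}
Averaging over $u^{\le t}$ shows that $(\alpha,\beta,\gamma)$-unlearning implies an $(\alpha,\beta+\gamma)$-endpoint guarantee.

\begin{definition}[Public Seed]
A scheme with a public seed is a distribution over pairs $(\cA_\sigma,\cR_\sigma)$. It has one of the guarantees above if the pair has it for every $\sigma$. Its accuracy and cost are averaged over $\sigma$.
\end{definition}

\begin{remark}
Our lower bound counts \emph{parameter changes}, that is, $|\theta^t-\theta^{t-1}|$ in round $t$. If the model is maintained as an array, this bounds the running time from below, up to the word size. Our upper bounds are on running time in the word RAM. Some restriction on the form of the model is needed for any lower bound, since otherwise the dataset itself could serve as the model.
\end{remark}

\subsection{Locally Testable Codes and Hypercontractivity}
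We use two known results. In the first, we have absorbed all constants into one.

\begin{theorem}[Good locally testable codes \cite{PK22,DELLM22}]\label{thm:ltc}
There is a constant $q\ge2$ such that, for infinitely many $B$, there is an explicit matrix $M\in\F^{B'\times B}$ with $B'\le qB$ and the following properties. Every row and column of $M$ has at most $q$ ones. The code $\ker M$ has dimension and minimum distance at least $B/q$. Every $g\in\F^B$ satisfies $\dist(g,\ker M)\le q|Mg|$.
\end{theorem}

For $\varphi:\F^m\to\mathbb R$, let $\widehat\varphi(U)$, $U\subseteq[m]$, denote its Fourier coefficients. Norms are taken under the uniform measure.

\begin{theorem}[Hypercontractivity \cite{Bon70,OD14}]\label{thm:hyper}
For every $\varphi$ and $\nu\in[0,1]$, we have $\sum_U\nu^{|U|}\widehat\varphi(U)^2\le\|\varphi\|_{1+\nu}^2$.
\end{theorem}

\section{A Problem with Fast Nonadaptive Unlearning}\label{sec:fast}
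Fix a sufficiently large $B$ and a matrix $M$ from Theorem~\ref{thm:ltc}, and set
\[
d=B,\qquad m=B^d,\qquad \kappa=q^{-d}.
\]
All of our overheads, including $1/\kappa$, will be at most $2^{O(B)}=m^{O(1/\log\log m)}$.

For $0\le r\le d$, consider arrays indexed by $[B]^r$. A \emph{check of direction $j\in[r]$} applies one row of $M$ to one line parallel to the $j$th axis. We use the same symbol for a check and for the set of at most $q$ coordinates that it sums. Each coordinate lies in between $1$ and $q$ checks of each direction. Let $\cW_r$ be the set of all checks and $H_r$ the matrix that evaluates them. Write $\cW=\cW_d$ and $H=H_d$, and identify $[B]^d$ with $[m]$. The code $\ker H$ is the $d$th tensor power of $\ker M$. Dimension and distance multiply under tensor products, so
\begin{equation}\label{eq:code}
k:=\dim\ker H\ge\kappa m,\qquad |x|\ge\kappa m\ \text{ for all nonzero }x\in\ker H.
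\end{equation}

\begin{definition}[The Learning Problem]
The data domain is $\cZ=\cW\times\F$: an example is a check with a label. The error $\err_D(\theta)$ is the number of checks $w\in\cW$ for which $(H\theta)_w$ is not the strict majority label of $w$ in $D$. We write $\opt(D)=\min_\theta\err_D(\theta)$.
\end{definition}

If $\opt(D)=0$, the optimal models form a coset of $\ker H$, and our learner will output a uniformly random member of it. Between the label vectors $Hx$ and $H(x+\mathbf 1_i)$, exact unlearning is then a matter of flipping parameter $i$. The difficulty is that labels change one at a time, and that most label vectors have no exact solution. We need a distribution over models for every label vector, such that changing any one label moves the distribution very little.

\subsection{Learning and Unlearning Algorithms}
The learner eliminates one axis at a time. For a vector space $V$ over $\F$, let $C(V)=\{g\in V^B:Mg=0\}$. This code has distance at least $B/q$, as one sees by applying linear functionals to its entries. Put $V_d=\F$ and $V_{r-1}=C(V_r)$, so that an element of $V_r$ is a string of $B^{d-r}$ bits and $V_0=\ker H$. At \emph{level $r$} we are given labels $y\in V_r^{\cW_r}$ and produce an array $\theta:[B]^r\to V_r$.

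For $\ell\in[B]^{r-1}$, call the line $\{\ell\}\times[B]$ a \emph{cell}, and write $\theta_\ell\in V_r^B$ for the restriction of $\theta$ to it. An array at level $r-1$ is the same thing as an array at level $r$ in which every cell is a codeword. We group the labels accordingly. The checks of direction $r$ inside cell $\ell$ have labels $y[\ell]\in V_r^{B'}$. Each $w'\in\cW_{r-1}$ gives a \emph{bundle} of $B$ parallel checks at level $r$, with labels $y[w']\in V_r^B$. In this notation,
\[
(H_r\theta)[\ell]=M\theta_\ell,\qquad (H_r\theta)[w']=\sum_{\ell\in w'}\theta_\ell.
\]
We use three local operations.
\begin{itemize}
\item For $v\in V_r^{B'}$, $\lead(v)$ is an element of minimum weight in the coset $v+MV_r^B$. Ties are broken by a rule that depends only on the coset.
\item For $v\in V_r^B$ at distance less than $B/(2q)$ from $C(V_r)$, $\near(v)$ is the unique nearest codeword.
\item The \emph{defect} of a bundle measures how inconsistent the labels around it are:
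\[
\Delta_{w'}(y)=\min_{(f_\ell)_{\ell\in w'}}\Big(\Big|y[w']-\sum_{\ell\in w'}f_\ell\Big|+\sum_{\ell\in w'}\big|y[\ell]-Mf_\ell\big|\Big),\qquad f_\ell\in V_r^B.
\]
It is the same for $y$ and $y+H_rf$, and it changes by at most one when one label changes.
\end{itemize}
Let $h=\lfloor B/(21q^3)\rfloor$. Each bundle receives a random threshold $\tau_{w'}\in[h]$, and is \emph{active} if $\Delta_{w'}(y)<\tau_{w'}$. Algorithm~\ref{alg:sample} solves each cell separately, which determines the cell up to a codeword, and then recurses to choose those codewords. Lemma~\ref{lem:near} shows that its use of $\near$ is well defined.

\begin{algorithm}[ht]
\caption{$\Sample_r(y)$: Learning at Level $r$}\label{alg:sample}
\begin{enumerate}[itemsep=1pt]
\item If $r=0$, return a uniformly random element of $V_0$ and an empty state.
\item For each cell $\ell$, choose $a_\ell\in V_r^B$ with $y[\ell]-Ma_\ell=\lead(y[\ell])$. (Such an array $a$ is \emph{admissible} for $y$.)
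\item Independently for each $w'\in\cW_{r-1}$, draw $\tau_{w'}$ uniformly from $[h]$. If $w'$ is active, set $y'_{w'}=\near\big(y[w']-\sum_{\ell\in w'}a_\ell\big)$. Otherwise draw $y'_{w'}$ uniformly from $V_{r-1}$.
\item Let $(\theta',s')\gets\Sample_{r-1}(y')$. Return $\theta=a+\theta'$ and the state $s=(\tau,e,s')$, where $e=y-H_r\theta$.
\end{enumerate}
\end{algorithm}

The state holds only thresholds and \emph{residuals} $e$. We write $e'$ for the level-$(r-1)$ residual stored in $s'$. Algorithm~\ref{alg:update} adds $v\in V_r$ to the label of one check $w\in\cW_r$. It modifies the state and returns the increment to be added to $\theta$.

\begin{algorithm}[ht]
\caption{$\Update_r(w,v)$: Unlearning at Level $r$}\label{alg:update}
\begin{enumerate}[itemsep=1pt]
\item If $w$ belongs to a bundle, let $N$ consist of that bundle. If $w$ lies in a cell $\ell$, let $N=\{w'\in\cW_{r-1}:\ell\in w'\}$. Record which bundles in $N$ are active, computing their defects from $e$.
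\item Set $e_w\gets e_w+v$ and $f\gets0$. If $w$ lies in a cell $\ell$, find a minimum-weight solution $g$ of $Mg=e[\ell]-\lead(e[\ell])$, and set $f_\ell\gets g$ and $e\gets e-H_rf$.
\item For each $w'\in N$ that has switched between active and inactive:
\begin{enumerate}[itemsep=0pt]
\item If $w'$ is now active, let $v'=\near(e[w'])-e'_{w'}$. Otherwise draw $v'$ uniformly from $V_{r-1}$.
\item Let $f'\gets\Update_{r-1}(w',v')$. Set $e\gets e-H_rf'$ and $f\gets f+f'$.
\end{enumerate}
\item Return $f$.
\end{enumerate}
\end{algorithm}

The learner $\Acode$ counts the labels of each check. It lets $y_w$ be the strict majority label, or an independent uniform bit if there is none, and runs $\Sample_d(y)$. On a request involving $w$, the unlearning algorithm $\Rcode$ adjusts the counts and recomputes $y_w$ by the same rule. It then calls $\Update_d(w,v)$, where $v$ is the change in $y_w$, and adds the result to the model.

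\begin{theorem}[Unlearning Guarantees]\label{thm:exact}
$\Rcode$ is a nonadaptive $(0,0,0)$-unlearning algorithm for $\Acode$. In fact the model and the state together have the distribution that retraining would give them.
\end{theorem}

\begin{theorem}[Run-time and Accuracy Guarantees]\label{thm:time}
There is $K=2^{O(B)}$ such that the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\Acode$ runs in time $O(|D|)+Km$.
\item For every dataset and every fixed sequence of requests, each request takes expected time at most $K$ and changes at most $K$ parameters in expectation.
\item For every $D$, we have $\E[\err_D(\Acode(D))]\le(1+qdK)\opt(D)$.
\item For all $\theta,x\in\F^m$, we have $\dist(\theta,x+\ker H)\le K|H\theta-Hx|$.
\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app:fast}. The idea is that the output distribution does not depend on which admissible $a$ is used. After a label changes, we may therefore use the admissible array closest to the old one. Local testability makes the difference so small that every bundle that stays active decodes to the same codeword as before. The next level hears about the change only if a defect crosses its threshold, which has probability $O(1/B)$. A change at the next level affects $B$ times as many parameters, so we lose only a constant factor per level.

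\section{A Lower Bound for Adaptive Guarantees}\label{sec:lower}
We now fix a distribution of requests. For $\xi\in\F^m$, let $D(\xi)=\{(w,(H\xi)_w):w\in\cW\}$. This dataset has at most $qdm$ examples and no label noise.

\begin{definition}[The Workload]\label{def:workload}
Draw $\xi^0\in\F^m$ uniformly and start from $D(\xi^0)$. The requests are grouped into \emph{visits}. Visit $j$ draws independent uniform $\pi_j,i_j\in[m]$ and $b_j\in\F$, and sets $\xi^j=\xi^{j-1}+b_j\mathbf 1_{i_j}$. It first asks for a prediction on $\{\pi_j\}$ and ignores the answer. It then deletes the examples whose checks contain $i_j$, and adds them back with the labels given by $\xi^j$.
\end{definition}

The workload is nonadaptive, and each visit has at most $2qd$ requests. Call a scheme \emph{accurate} if, for every $j\ge0$, its model after $j$ visits has error at most $\kappa m/(16K)$ with probability at least $9/10$. This allows $m^{1-o(1)}$ errors, where the scheme of Section~\ref{sec:fast} makes none.

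\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\alpha\ge0$ and $\rho\in(0,1]$, and suppose that $L=\lceil8(\alpha+10)/(\kappa\rho)^2\rceil$ is at most $\kappa m/8$. Consider any accurate scheme, possibly with a public seed, that has an $(\alpha,1/2)$-endpoint guarantee. During any $L$ consecutive visits of the workload, it makes at least $\kappa m/64$ parameter changes in expectation.
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and has two parts. A scheme that makes few changes must follow one solution as the labels move, because all other solutions are far away. First, we show that retraining almost never returns to the solution that was followed. With its coins fixed, a learner selects one solution for each label vector. The selected solutions make up a $2^{-k}$ fraction of the cube, and a random walk quickly leaves any set that small. This is why determinism and public seeds do not help.

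Second, we show that a requester can expose the difference. She chooses each $b_j$ to be the prediction she has just received, encrypted with a one-time pad. The final dataset then contains a record of the solution that was followed, and an observer can compare the final model against it. Because of the pad, her requests have exactly the distribution of the workload. The scheme cannot tell whether it is under attack, so it must pay in both cases.

\subsection{Deletions Only}
Additions are not needed if the data may have conflicting labels. In the \emph{deletion-only workload}, each check $w$ starts with $B^2+1$ examples labeled $(H\xi^0)_w$ and $B^2$ examples with the other label. Visit $j$ deletes two examples from each check containing $i_j$: one of each label if $b_j=0$, and two of the current majority label if $b_j=1$. The majority labels after the visit are again $H\xi^j$. The workload runs for $m$ visits. It stops early if some check is about to be touched more than $B^2$ times, which has probability $o(1)$.

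\begin{theorem}\label{thm:deletions}
Theorem~\ref{thm:lower} also holds for the deletion-only workload, for any $L$ consecutive visits among its $m$ visits.
\end{theorem}

\begin{remark}
Non-convexity is essential to this phenomenon. Suppose the acceptable models for each dataset form a compact convex set, and updates are charged by a norm of the change in the model. If $\cA$ always outputs an acceptable model, then so does the deterministic learner $D\mapsto\E[\cA(D)]$. By Jensen's inequality, it moves no more than any exact unlearning algorithm for $\cA$ does in expectation.
\end{remark}

\section{Periodic Retraining Is Optimal}\label{sec:retrain}
The matching upper bound is the strategy of \cite{GJNRSW21}: limit what the answers reveal about the coins, and retrain when the limit is reached. The following version suits our setting. Its proof, in Appendix~\ref{app:retrain}, is a standard max-information argument \cite{DFHPRR15}.

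\begin{lemma}\label{lem:retrain}
Let $\cR$ be a nonadaptive $(0,0,0)$-unlearning algorithm for $\cA$ that ignores the prediction requests and their answers. Modify it to retrain with fresh coins in every $T$th round. For all $\beta,\gamma\in(0,1)$, the result is an $(\alpha,\beta,\gamma)$-unlearning algorithm for $\cA$ with
\[
\alpha=\rho^2T+\ln\frac4{\beta\gamma^2}.
\]
If the whole model is published in every round, the same holds with $\rho^2$ replaced by $\ln(2|\cZ|)$.
\end{lemma}

We can now state the full result. Amortized costs are expected costs per request over long sequences.

\begin{theorem}[The Price of Adaptivity]\label{thm:main}
For infinitely many $m$ there are an explicit learning problem with $m$ binary parameters and a number $\Lambda=m^{O(1/\log\log m)}$ such that, whenever $(1+\alpha)/\rho^2\le m/\Lambda$:
\begin{enumerate}[itemsep=1pt]
\item Some accurate scheme has a nonadaptive $(0,0,0)$-guarantee and takes expected time at most $\Lambda$ per request.
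\item Every accurate scheme with an adaptive $(\alpha,\beta,\gamma)$-guarantee, where $\beta+\gamma\le1/2$, makes at least $\rho^2m/(\Lambda(1+\alpha))$ amortized parameter changes on the workload, even with a public seed.
\item If $\alpha\ge7$, some accurate scheme has an adaptive $(\alpha,1/4,1/4)$-guarantee and amortized time at most $\Lambda\rho^2m/\alpha$.
\end{enumerate}
If the whole model is published, the same statements hold with $\rho=1$.
\end{theorem}
\begin{proof}
The first part follows from Theorems~\ref{thm:exact} and~\ref{thm:time}. For the second, apply Theorem~\ref{thm:lower}. We have $L\le81(1+\alpha)/(\kappa\rho)^2$, which is at most $\kappa m/8$ for a suitable $\Lambda=2^{O(B)}$. Since $L$ visits contain at most $2qdL$ requests, the amortized cost is at least $\kappa m/(128qdL)$. For the third part, apply Lemma~\ref{lem:retrain} to $\Rcode$ with $T=\lfloor(\alpha-6)/\rho^2\rfloor\ge\alpha/(14\rho^2)$. Retraining from the stored counts takes time $O(Km)$, so the amortized time is $O(K+Km/T)$.

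If the model is published, the requester can compute noiseless predictions herself, so the lower bound applies. For the upper bound take $T=\max\{1,\lfloor(\alpha-6)/\ln(2|\cZ|)\rfloor\}$, noting that $T=1$ is exact retraining and that $\ln|\cZ|=O(\log m)$.
\end{proof}

\section{Conclusion and Discussion}
We have shown that adaptive and nonadaptive unlearning have different complexities, and that the gap can be almost the whole cost of retraining. No general method, black-box or otherwise, can upgrade nonadaptive guarantees at a cost much below that of periodic retraining while exposing the model as we do. On our problem this is true of every algorithm, whether or not it uses differential privacy in its analysis.

The result has limits. The problem is engineered to have many well-separated optima, and we do not claim that any deployed architecture behaves this way. The lower bound concerns models stored as parameter vectors. It does not exclude a tradeoff in which parameters are computed on demand at prediction time. It also requires that the model be published or that it answer on inputs outside the training set, and it asks for an error rate of $m^{-o(1)}$ rather than a small constant. It would be interesting to remove the $m^{o(1)}$ factors, and to learn whether the symmetries of ordinary neural networks force a similar cost.

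\appendix

\section{Missing Details from Section~\ref{sec:fast}}\label{app:fast}
Let $c=3q^2$. Our choice of $h$ gives $6ch<B/q$. We first extend local testability to larger alphabets.

\begin{lemma}\label{lem:vector}
For every finite-dimensional $V$ over $\F$ and every $g\in V^B$, we have $\dist(g,C(V))\le c|Mg|$.
\end{lemma}
\begin{proof}
Let $t=|Mg|$. If $3qt\ge B/q$, the claim follows from $\dist(g,C(V))\le B$. Suppose that $3qt<B/q$. For each linear functional $\lambda$ on $V$, applied entrywise, we have $|M\lambda(g)|\le t$. Theorem~\ref{thm:ltc} gives a vector $v_\lambda\in\F^B$ with $|v_\lambda|\le qt$ and $\lambda(g)-v_\lambda\in\ker M$. The sum $v_\lambda+v_{\lambda'}+v_{\lambda+\lambda'}$ is a codeword of weight at most $3qt$, so it is zero. Hence $\lambda\mapsto v_\lambda$ is linear, and there is $v\in V^B$ with $v_\lambda=\lambda(v)$ for all $\lambda$. It follows that $g-v\in C(V)$. A uniformly random $\lambda$ has $\E|\lambda(v)|=|v|/2$, so $|v|\le2qt\le ct$.
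\end{proof}

\begin{lemma}\label{lem:near}
Let $a$ be admissible for $y$ and let $w'$ be a bundle. Then $|\lead(y[\ell])|\le\Delta_{w'}(y)$ for each $\ell\in w'$, and $y[w']-\sum_{\ell\in w'}a_\ell$ is within distance $2c\Delta_{w'}(y)$ of $C(V_r)$. For an active bundle, this distance is less than $B/(2q)$.
\end{lemma}
\begin{proof}
Let $(f_\ell)$ attain the defect, and put $t_\ell=|y[\ell]-Mf_\ell|$. By minimality, $|\lead(y[\ell])|\le t_\ell$. Thus $|M(f_\ell-a_\ell)|\le2t_\ell$, and by Lemma~\ref{lem:vector}, $f_\ell-a_\ell$ is within $2ct_\ell$ of $C(V_r)$. Now add up the distances in
\[
y[w']-\sum_{\ell\in w'}a_\ell=\Big(y[w']-\sum_{\ell\in w'}f_\ell\Big)+\sum_{\ell\in w'}(f_\ell-a_\ell).
\]
An active bundle has defect less than $h$, and $2ch<B/(2q)$.
\end{proof}

\begin{lemma}[Symmetry]\label{lem:symmetry}
The distribution of $\Sample_r(y)$ does not depend on the choice of admissible arrays. If $(\theta,s)\sim\Sample_r(y)$ and $f:[B]^r\to V_r$ is fixed, then $(\theta+f,s)\sim\Sample_r(y+H_rf)$.
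\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$, the uniform distribution is invariant under shifts. For $r\ge1$, let $a$ be admissible for $y$ and let $\bar a$ be admissible for $\bar y=y+H_rf$. Since $\lead(\bar y[\ell])=\lead(y[\ell])$, every cell of $f'=a+f-\bar a$ is a codeword. So $f'$ is an array at level $r-1$.

Run both computations with the same thresholds. Their defects agree, so the same bundles are active. For each bundle,
\[
\bar y[w']-\sum_{\ell\in w'}\bar a_\ell=y[w']-\sum_{\ell\in w'}a_\ell+(H_{r-1}f')_{w'}.
\]
The last term is a codeword. Therefore $\bar y'_{w'}=y'_{w'}+(H_{r-1}f')_{w'}$ for active bundles. For inactive bundles, couple the uniform draws so that the same identity holds. By induction, the recursive calls can be coupled to return $(\theta',s')$ and $(\theta'+f',s')$. Then $\bar\theta=\bar a+\theta'+f'=\theta+f$, and the residuals agree. Taking $f=0$ gives the first claim.
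\end{proof}

\begin{lemma}[Exact Updates]\label{lem:update}
Fix $r\ge1$, $y$, $w$ and $v$, and let $\tilde y$ be $y$ with $v$ added at $w$. If $(\theta,s)\sim\Sample_r(y)$, and $\Update_r(w,v)$ returns $f$ and leaves the state $\tilde s$, then $(\theta+f,\tilde s)\sim\Sample_r(\tilde y)$.
\end{lemma}
\begin{proof}
We use induction on $r$. At $r=1$ there are no bundles, so the argument below makes no use of the inductive hypothesis. Let $a,\tau,y',\theta'$ be the variables of the computation that produced $(\theta,s)$. The residual and the labels have the same defects, so $\Update_r$ identifies active bundles correctly.

\emph{The cells.} If $w$ belongs to a bundle, put $\tilde a=a$. If $w$ lies in a cell $\ell$, let $\tilde a$ be $a$ with $g$ added to that cell. Before the update, $e[\ell]=y[\ell]-Ma_\ell=\lead(y[\ell])$, because $\theta'_\ell$ is a codeword. Step 2 therefore solves
\begin{equation}\label{eq:g}
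Mg=\tilde y[\ell]-Ma_\ell-\lead(\tilde y[\ell])=(\tilde y[\ell]-y[\ell])+\lead(y[\ell])-\lead(\tilde y[\ell]).
\end{equation}
In both cases $\tilde a$ is admissible for $\tilde y$.

\emph{Bundles that stay active.} Write $z=y[w']-\sum_{\ell\in w'}a_\ell$ and $\tilde z=\tilde y[w']-\sum_{\ell\in w'}\tilde a_\ell$. For $w'\notin N$, neither this vector nor the defect changes. Suppose that $w'\in N$ is active both before and after the update. If $w$ belongs to $w'$, then $|z-\tilde z|\le1$. If $w$ lies in a cell of $w'$, then Lemma~\ref{lem:near} and \eqref{eq:g} give $|Mg|\le2h$. Since $g$ has minimum weight in its coset of $C(V_r)$, Lemma~\ref{lem:vector} gives $|z-\tilde z|=|g|\le2ch$. By Lemma~\ref{lem:near}, in both cases the codewords $\near(z)$ and $\near(\tilde z)$ are within $6ch<B/q$ of each other. They are therefore equal, and $y'_{w'}$ is already correct.

\emph{Bundles that switch.} Regard each recursive call as adding $v'$ to $y'_{w'}$ and $f'$ to $\theta'$. Between these calls the residuals satisfy
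\[
e=\tilde y-H_r(\tilde a+\theta'),\qquad e'=y'-H_{r-1}\theta'.
\]
Thus $e[w']=\tilde z-(H_{r-1}\theta')_{w'}$, and for a newly active bundle
\begin{equation}\label{eq:v}
v'=\near(e[w'])-e'_{w'}=\near(\tilde z)-y'_{w'}.
\end{equation}
Its label becomes $\near(\tilde z)$. A newly inactive bundle receives a fresh uniform label. A bundle that stays inactive keeps its uniform label.

Let $\tilde y'$ be the resulting labels. We have shown that $(\tau,\tilde y')$ is distributed as in Step 3 of $\Sample_r(\tilde y)$ with the admissible array $\tilde a$. By \eqref{eq:v}, the arguments of the recursive calls depend only on $\tau$, the original $y'$, and fresh coins. Conditioned on these, the original $(\theta',s')$ has distribution $\Sample_{r-1}(y')$ and receives a fixed sequence of updates. By induction it ends with distribution $\Sample_{r-1}(\tilde y')$. The final array is $\tilde a+\theta'$, and Lemma~\ref{lem:symmetry} completes the proof.
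\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix the dataset and the requests. After each request, $y$ has the distribution that $\Acode$ would give it: the majority labels are correct, and the remaining labels are independent uniform bits. Condition on all the tie-breaking bits. The sequence of calls to $\Update_d$ is then fixed, and we apply Lemma~\ref{lem:update} to each call.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Each local operation, including finding $a_\ell$ and $g$, reduces to linear algebra and to finding a minimum-weight representative of a coset. The code in question is a fixed binary linear code of length $O(B)$, extended to the alphabet $V_r$. Try all $2^{O(B)}$ supports in a fixed order of increasing size. For each, apply a fixed Gaussian elimination to the syndrome of the coset, and stop at the first success. The result depends only on the coset, and takes time $2^{O(B)}B^{d-r}$. A uniform element of $V_{r-1}$ can be drawn within the same bound, by encoding a random message along each axis.

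(a) Level $r$ has $O(dB^{r-1})$ cells and bundles, so it takes time $2^{O(B)}m$. There are $d$ levels.

(b) Use a deterministic rule for the initial admissible arrays. By \eqref{eq:g} and \eqref{eq:v}, the initial labels and the calls that a level passes down are determined by its own initial labels, the calls it receives, and its own coins. Condition on the tie-breaking bits and on the coins of all levels above $r$. Then the initial labels and the sequence of calls at level $r$ are fixed, while its thresholds are still uniform. A call changes each defect by at most one. Hence each bundle in $N$ switches with probability at most $1/h$.

Give a call the weight $(1+q)^j$, where $j$ is the direction of its check. If $j<r$, then $N$ consists of one bundle, also of direction $j$. If $j=r$, then $N$ has at most $q$ bundles of each direction below $r$, and
\[
\sum_{j'=1}^{r-1}q(1+q)^{j'}\le(1+q)^r.
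\]
So the expected total weight of the calls caused by a request falls by a factor of at least $h$ at each level. The expected number of calls at level $r$ is thus at most $(1+q)^dh^{-(d-r)}$.

Apart from recursion, a call at level $r$ performs $O(d)$ local operations and changes at most one cell, which represents $B^{d-r+1}$ parameters. Keep increments as lists of changed cells. Applying one such change to the model and to the residuals at all higher levels takes time $d^{O(1)}B^{d-r+1}$, which we charge to the call that made it. The expected time, and hence the expected number of changed parameters, is at most
\[
2^{O(B)}(1+q)^d\sum_{r=1}^d(B/h)^{d-r}=2^{O(B)},
\]
because $B/h=O(1)$ and $d=B$. This argument applies to any fixed sequence of calls to $\Update_d$.

(c) On input $y=0$ we may take $a=0$ at every level. All bundles are then active with label zero, and the output is uniform in $V_0=\ker H$. By Lemma~\ref{lem:symmetry}, $\Sample_d(Hx)$ outputs a uniform element of $x+\ker H$.

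Let $x$ attain $\opt(D)$. For all tie-breaking bits, $|y-Hx|\le\opt(D)$. Start from $\Sample_d(Hx)$ and change the labels to $y$ one at a time. By Lemma~\ref{lem:update}, the final model $\theta$ is distributed as the output of $\Sample_d(y)$. By (b), its expected distance from $x+\ker H$ is at most $K\opt(D)$. Each parameter lies in at most $qd$ checks, and $\err_D(\theta)\le\opt(D)+|H\theta-Hx|$.

(d) Start from $\Sample_d(H\theta)$ and change the labels to $Hx$ one at a time. The first model lies in $\theta+\ker H$ and the last lies in $x+\ker H$. So their distance is at least $\dist(\theta,x+\ker H)$. By (b), its expectation is at most $K|H\theta-Hx|$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:deletions}}\label{app:lower}
We first show that, after a short random walk, a solution cannot be guessed from its labels.

\begin{lemma}\label{lem:guess}
Let $x\in\F^m$ be a random vector such that $Hx$ is uniform on the image of $H$. Let $L\le m$, and let $z=\sum_{j=1}^Lb_j\mathbf 1_{i_j}$, where the $i_j\in[m]$ and $b_j\in\F$ are uniform and independent of each other and of $x$. For every function $\Gamma$,
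\[
\Pr\big[\Gamma(i_1,\dots,i_L,H(x+z))=x+z\big]\le e^{-\kappa L/8}.
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $x$ with respect to the uniform measure. The image of $H$ has $2^{m-k}$ elements, so $0\le\varphi\le2^k$. Since $\varphi$ has mean one, $\|\varphi\|_{1+\nu}\le2^{k\nu/(1+\nu)}$.

Condition on $i_1,\dots,i_L$, and let $I$ be the set of these coordinates. Then $z$ is uniform on the vectors supported in $I$. The density $\varphi_I$ of $x+z$ is obtained from $\varphi$ by removing the Fourier coefficients of the sets that meet $I$. As its last argument varies, $\Gamma$ takes at most $2^{m-k}$ values. By Cauchy--Schwarz, $x+z$ is one of them with probability at most $2^{-k/2}\|\varphi_I\|_2$.

Put $\nu=e^{-L/m}$. Theorem~\ref{thm:hyper} gives
\[
\E\|\varphi_I\|_2^2=\sum_U\Big(1-\frac{|U|}m\Big)^L\widehat\varphi(U)^2\le\sum_U\nu^{|U|}\widehat\varphi(U)^2\le\|\varphi\|_{1+\nu}^2.
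\]
The probability in the lemma is therefore at most
\[
2^{-k/2+k\nu/(1+\nu)}=2^{-(k/2)\tanh(L/2m)}\le e^{-\kappa L/8},
\]
where we used $k\ge\kappa m$ and $\tanh t\ge0.9t$ for $0\le t\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Number the visits in the window $1,\dots,L$. Let $\theta_j$ be the model after $j$ of them, and let $\psi_j$ be the answer given at the start of visit $j$. Let $y_0$ and $y_L$ be the label vectors before and after the window, and let $D$ be the final dataset. Then $y_L=y_0+Hz$, where $z=\sum_jb_j\mathbf 1_{i_j}$. Let $J$ be the set of visits whose coordinate $i_j$ occurs only once in the window.

For $y$ in the image of $H$, let $\sol_y(\theta)$ be the solution of $Hx=y$ nearest to $\theta$, with ties broken by a fixed rule. Let $\theta^*=\cA_\sigma(D)$ be a retrained model, computed with independent coins, and put
\[
x=\sol_{y_0}(\theta_0),\qquad x^*=\sol_{y_L}(\theta^*)+z.
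\]
Both $x$ and $x^*$ are solutions for $y_0$. Define $G$ to be the event that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|J|\ge L/2$;
\item $\theta_0$ and $\theta_L$ are within $\kappa m/16$ of solutions for $y_0$ and $y_L$, respectively; and
\item at most $\kappa m/16$ parameter changes are made in the window.
\end{enumerate}
Each visit is outside $J$ with probability at most $L/m$. By Markov's inequality, (i) fails with probability at most $2L/m\le\kappa/4\le0.01$. By accuracy and Theorem~\ref{thm:time}(d), (ii) fails with probability at most $0.2$. We will show that
\begin{equation}\label{eq:goal}
\Pr[G]\le0.52.
\end{equation}
Then (iii) fails with probability at least $0.27>1/4$, which proves the theorem. Put $\eta=e^{-\kappa^2\rho^2L/8}$, so that $\eta\le e^{-\alpha-10}$.

\medskip\noindent\emph{Step 1: the scheme follows $x$.}
On $G$ we have $|\theta_j-x|\le\kappa m/8$ for all $j$. The vectors $\sol_{y_L}(\theta_L)$ and $x+z$ are solutions for $y_L$ at distance at most $\kappa m/16+\kappa m/8+L<\kappa m$. By \eqref{eq:code},
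\begin{equation}\label{eq:follow}
\sol_{y_L}(\theta_L)+z=x\qquad\text{on }G.
\end{equation}

\noindent\emph{Step 2: retraining does not.}
Condition on the seed, the coins of $\theta^*$, and the coordinates visited before the window. The vector $Hx=y_0$ is still uniform on the image of $H$, because $\xi^0$ is uniform. Also, $x$ is independent of the pairs $(i_j,b_j)$ in the window. The dataset $D$, and hence $\sol_{y_L}(\theta^*)$, is a function of $i_1,\dots,i_L$ and $y_L=H(x+z)$. Lemma~\ref{lem:guess} gives
\begin{equation}\label{eq:fresh}
\Pr[x^*=x]\le e^{-\kappa L/8}\le\eta.
\end{equation}

\noindent\emph{Step 3: the answers distinguish the two.}
Define a score and a set of models by
\[
S(v)=\sum_{j\in J}(-1)^{\psi_j+v_{\pi_j}},\qquad E=\big\{\theta:\ S(\sol_{y_L}(\theta)+z)\ge\rho(1-\kappa)|J|\big\}.
\]
Condition on everything before the window, on all pairs $(i_j,b_j)$ in it, and on the coins of $\theta^*$. This fixes $J$, $x$ and $x^*$. Now reveal the rest of the execution one visit at a time. The position $\pi_j$ and the noise in $\psi_j$ are independent of everything revealed earlier. So for $v\in\{x,x^*\}$, the term of $S(v)$ for visit $j$ has conditional mean
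\[
\rho\big(1-2|\theta_{j-1}-v|/m\big).
\]
On $G$, all these means are at least $\rho(1-\kappa/4)$ for $v=x$. On $G\cap\{x^*\ne x\}$ we have $|\theta_{j-1}-x^*|\ge7\kappa m/8$ by \eqref{eq:code}, so they are all at most $\rho(1-7\kappa/4)$ for $v=x^*$.

The terms take values $\pm1$. By the Azuma--Hoeffding inequality, the probability that $S(v)$ deviates from the sum of its conditional means by at least $\frac34\kappa\rho|J|$ in a given direction is at most $\exp(-9\kappa^2\rho^2|J|/32)$. This is at most $\eta$ when $|J|\ge L/2$. Together with \eqref{eq:follow} and \eqref{eq:fresh}, we obtain
\begin{equation}\label{eq:test}
\Pr[G\text{ and }\theta_L\notin E]\le\eta,\qquad\Pr[G\text{ and }\theta^*\in E]\le2\eta.
\end{equation}

\noindent\emph{Step 4: the workload is a mixture of adaptive requesters.}
Generate the same experiment in a different order. Draw independent uniform pads $p_1,\dots,p_L\in\F$, and in visit $j$ set $b_j=\psi_j+p_j$. Each $b_j$ is uniform and independent of the execution so far. Hence the joint distribution of the workload, the answers and the models is unchanged.

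Let $\omega$ consist of the seed, $\xi^0$, the choices made by the visits before the window, and all triples $(\pi_j,i_j,p_j)$ in the window. For fixed $\omega$ we have a fixed pair of algorithms, a fixed initial dataset, a deterministic adaptive requester, and a fixed round in which the window ends. Definition~\ref{def:endpoint} therefore applies.

The set $E$ is a function of $\omega$ and $D$. Indeed, $\omega$ determines $y_0$ and $J$, and $D$ determines $y_L$. By \eqref{eq:code}, $z$ is the only vector of weight at most $L$ with $Hz=y_L-y_0$. Finally, $\psi_j=z_{i_j}+p_j$ for $j\in J$. Write $E=E(\omega,D)$, and let $\mu(\omega,D)$ be the probability that a fresh run of $\cA_\sigma(D)$ lands in it. With $D$ ranging over the possible final datasets, set
\[
F_\omega=\big\{(D,\theta):\ \theta\in E(\omega,D)\text{ and }\mu(\omega,D)\le e^{-\alpha}/100\big\}.
\]
Given $\omega$, the pair $(D,\theta^*)$ lies in $F_\omega$ with probability at most $e^{-\alpha}/100$. Applying the endpoint guarantee for each $\omega$ and averaging,
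\[
\Pr[(D,\theta_L)\in F_\omega]\le0.01+0.5.
\]
On the other hand, the coins of $\theta^*$ are independent of the execution, so \eqref{eq:test} gives $\E[\mathbf 1_G\,\mu(\omega,D)]\le2\eta$. By Markov's inequality and \eqref{eq:test} again,
\[
\Pr[(D,\theta_L)\in F_\omega]\ge\Pr[G]-\eta-200e^\alpha\eta\ge\Pr[G]-201e^{-10}\ge\Pr[G]-0.01.
\]
The last two displays prove \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deletions}]
After a check has been touched $n\le B^2$ times, it has $B^2+1-n$ examples with its current majority label and $B^2-n$ with the other label. So the dataset determines the label vector, and is determined by the label vector together with the visited coordinates. The number of requests in a visit depends only on its coordinate. These are the only properties of the datasets and requests that the previous proof used.

It remains to account for early stopping, which depends only on the visited coordinates. A visit touches a given check with probability at most $q/m$. The workload therefore stops early with probability at most $qdm\,(eq/B^2)^{B^2}\le0.01$. If it stops before the end of the window, complete the experiment formally: keep drawing the variables of the visits, freeze the model, and put $\theta^*=0$. Add to $G$ the condition that this does not happen. Whether it happens is determined by $\omega$, and we put $F_\omega=\emptyset$ when it does. Steps 1 to 4 still give \eqref{eq:goal}. Hence (iii) fails with probability at least $0.26>1/4$.
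\end{proof}

\section{Proof of Lemma~\ref{lem:retrain}}\label{app:retrain}
\begin{proof}
Fix a dataset, a requester and a round $t$, and write $u=u^{\le t}$. Call the rounds from the most recent training up to $t$ the current epoch, and let $R$ be the coins that the algorithms use in it. Let $P$ be the real experiment. Let $Q$ be the experiment in which the answers computed from the models of this epoch are replaced by uniform bits. Under $Q$, the sequence $u$ is independent of $R$.

The likelihood ratio of $P$ to $Q$ is a product of at most $T$ factors. Under $Q$, each factor equals $1+\rho$ or $1-\rho$ with equal conditional probability. So the ratio has second moment at most $(1+\rho^2)^T\le e^{\rho^2T}$. The likelihood ratio $Z=P(u\mid R)/Q(u)$ of the pair $(R,u)$ is a conditional expectation of this product. By Jensen's inequality,
\begin{equation}\label{eq:moment}
\mathbb E_P[Z]=\mathbb E_Q[Z^2]\le e^{\rho^2T}.
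\end{equation}
We also have $\mathbb E_P[Q(u)/P(u)]\le1$. By Markov's inequality, except with probability $\gamma$ over $u$,
\[
\mathbb E_P[Z\mid u]\le\frac{2e^{\rho^2T}}\gamma\qquad\text{and}\qquad\frac{Q(u)}{P(u)}\le\frac2\gamma.
\]
Fix such a $u$. The density of $R$ given $u$, relative to its prior, is $Z\,Q(u)/P(u)$. By Markov's inequality once more, it exceeds $4e^{\rho^2T}/(\beta\gamma^2)=e^\alpha$ with conditional probability at most $\beta$.

For fixed $u$, the model $\theta^t$ is a function of $R$. By the nonadaptive guarantee, this function is distributed as $\cA(D^t)$ when $R$ is drawn from its prior. Thus $\Pr[\theta^t\in E\mid u]\le e^\alpha\Pr[\cA(D^t)\in E]+\beta$ for every $E$.

If the whole model is published, let $Q$ instead choose each update after the most recent training uniformly from the $2|\cZ|$ possible updates. Then $u$ is again independent of $R$ under $Q$, and $Z\le(2|\cZ|)^T$. This bound replaces \eqref{eq:moment}, and the rest of the argument is the same.
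\end{proof}

\end{document}
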